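# Linear-Projection Diffusion on Non-Smooth Euclidean Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-projection diffusion (LPD) propagates a tangent vector field on a data manifold by averaging it with a kernel of width $h$ and projecting the result on the tangent spaces. Its infinitesimal generator is known when the manifold is smooth, and it is then approximated with an error $O(h^2)$ on smooth fields.

We determine how much regularity is needed for such results. On every compact Lipschitz submanifold, the resolvents and the powers of the LPD operator converge in operator norm. The limit has a densely defined generator if and only if the tangent projection belongs to $W^{1,2}$ after multiplication by some positive function. This can fail on manifolds that are $C^{1,\alpha}$ for all $\alpha<1$. On every closed $C^{1,1}$ submanifold we find the exact order of the error. It is $\omega(h)^2+h^2$, where $\omega$ is the $L^2$ modulus of continuity of the mean curvature vector. In particular, all the eigenvalues converge at second order if and only if this vector belongs to $W^{1,2}$.

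*Keywords:* Diffusion maps, vector fields, infinitesimal generator, mean curvature, convergence rate

## 1. Introduction

High-dimensional datasets are often modeled as samples from a low-dimensional submanifold of a Euclidean space. Kernel methods such as Diffusion Maps [6] recover its geometry from the spectrum of a local averaging operator. They are justified by the convergence of this operator, after rescaling, to a Laplacian.

Two related constructions extend this approach to tangent vectors. Vector diffusion maps [18] compare neighboring tangent spaces by orthogonal transformations. The LPD super-kernel [17] compares them by linear projections. Wolf and Averbuch [19] studied the infinitesimal generator of the latter. Their main result [19, Theorem 4.2] identifies it, pointwise and for smooth fields on smooth manifolds, with the generator of the diffusion that acts separately on each ambient coordinate. Only the tangential part of this identity is correct (see Section 4.1).

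On smooth manifolds, the generator is the connection Laplacian plus a potential that is quadratic in the second fundamental form. This is shown, also for differential forms, by Lê [16] and by Almeida Gomez and Duque Franco [1]. Lê obtains an error $O(h^2)\|v\|_{C^4}$ for a Gaussian kernel of width $h$ [16, Theorem 3.5], as well as spectral convergence of related sampled operators on $C^4$ manifolds. In the scalar case, Burago, Ivanov and Kurylev [5] obtain eigenvalue errors of first order in $h$ under a curvature bound. García Trillos, Li and Venkatraman [10] reach second order, up to a logarithm, when derivatives of the curvature are also controlled. Vector Laplacians on manifolds of low regularity are studied in [3].

In this paper, we remove the smoothness assumptions from the generator theorem and find its exact error. Theorem 4.2 proves convergence in operator norm on all compact Lipschitz submanifolds, and it characterizes those on which the generator is densely defined. Theorem 4.6 treats closed $C^{1,1}$ submanifolds, which is the regularity that corresponds to positive reach [8]. On each such manifold, the resolvent error is bounded from above *and from below* by constant multiples of

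$$h^2+h^{-d}\iint_{|x-y|<h}|H(x)-H(y)|^2\,dx\,dy ,$$

where $d$ is the dimension and $H$ is the mean curvature vector. The error is measured in the $L^2$ operator norm when $d\le3$, and from $L^p$ to its dual in general. The same quantity governs the eigenvalues. As in [19], we consider the continuous operator with exact tangent spaces and uniform density, so sampling errors are not treated.

Several tools come from earlier work. The smoothing operator and the use of the geodesic flow in Section 3 are from [5], with general kernels treated in [9]. We sharpen both steps to second order. Lemma 3.3 is a version of the theorems of Bourgain, Brezis and Mironescu [4]; see also [11]. The restriction of a quadratic form by repeated projections is familiar from Kato's product formula [14]. Proposition 4.3 is in the spirit of large coupling estimates [2] and of penalty methods for tangent fields [12].

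The paper is organized as follows. Section 2 describes the two classes of manifolds. Section 3 establishes energy estimates for the diffusion operator. Section 4 treats the LPD operator: its generator in Section 4.1, its convergence rate in Section 4.2, and examples in Section 4.3.

## 2. Manifold representation

Let $\mathcal M\subseteq\mathbb R^m$ be a compact connected $d$-dimensional *Lipschitz submanifold*. That is, each point has a relatively open neighborhood that is a bi-Lipschitz image of a ball or a half-ball in $\mathbb R^d$. Integrals are taken with respect to the Hausdorff measure. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2$. The positive constants $c,C$ never depend on the small parameter $h$. The set $\mathcal M_r(x)\triangleq\{y\in\mathcal M:|y-x|<r\}$ has measure at most $Cr^d$, and at least $cr^d$ when $r\le1$.

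The tangent space $T_x(\mathcal M)$ exists for almost every $x$. Let the columns of $O_x\in\mathbb R^{m\times d}$ be an orthonormal basis $e_1,\dots,e_d$ of it, and set

$$\Pi_x\triangleq O_xO_x^T,\qquad \Pi_x^\perp\triangleq I-\Pi_x .$$

The Sobolev space $W^{1,2}$, with norm $\|\cdot\|_{1,2}$, is defined through the charts. We denote by $\partial u$ the derivative along $\mathcal M$ of a scalar- or vector-valued function. The Laplace–Beltrami operator $\Delta\ge0$ is the operator of the form $\|\partial u\|^2$ on $W^{1,2}$, and it acts on each ambient coordinate.

A Lipschitz partition of unity transfers to $\mathcal M$ the density of Lipschitz functions, the Rellich theorem, and the Poincaré, Sobolev and Nash inequalities. The last of these implies [7, Section 2.4]

$$\|e^{-t\Delta}\|_{L^a\to L^b}\le C\big(1+t^{-\frac d2(\frac1a-\frac1b)}\big),\qquad 2\le a\le b\le\infty .\tag{2.1}$$

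Tangent fields are expressed in ambient coordinates. We set

$$\mathcal T\triangleq\{v\in L^2(\mathcal M;\mathbb R^m):\Pi v=v\},\qquad V\triangleq\mathcal T\cap W^{1,2}.$$

For $v\in V$, let $\nabla v\triangleq\Pi\,\partial v$ and $\operatorname{div}v\triangleq\sum_i\langle\partial_{e_i}v,e_i\rangle$.

We call $\mathcal M$ a *closed $C^{1,1}$ submanifold* if it is the image of a closed smooth manifold under a $C^1$ embedding with a Lipschitz differential. Then $\Pi$ is Lipschitz, so the following objects are bounded:

$$\mathrm{II}(\xi,\zeta)\triangleq(\partial_\xi\Pi)\zeta,\qquad H\triangleq\sum_i\mathrm{II}(e_i,e_i),\qquad \langle B\xi,\zeta\rangle\triangleq\sum_i\langle \mathrm{II}(e_i,\xi),\mathrm{II}(e_i,\zeta)\rangle .$$

By the inverse function theorem, there is $r_0>0$ such that each $\mathcal M_{r_0}(x)$ lies in a graph $\{x+z+f_x(z):z\in T_x(\mathcal M),\,|z|<r_0\}\subseteq\mathcal M$. Here $f_x$ takes values orthogonal to $T_x(\mathcal M)$, $f_x(0)=0$ and $|Df_x(z)|\le C|z|$. Thus, for $y=x+z+f_x(z)$,

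$$|z|\le|y-x|\le\operatorname{dist}_{\mathcal M}(x,y)\le|z|(1+C|z|^2),\qquad dy=(1+O(|z|^2))\,dz.\tag{2.2}$$

Mollification gives smooth embeddings, with uniformly bounded second derivatives, that converge to the given one in $C^1$ and in $W^{2,2}$. We call their images the *smoothings* of $\mathcal M$. They satisfy Eq. 2.2 uniformly and have uniformly bounded curvature.

**Lemma 2.1.** *Let $\mathcal M$ be a closed $C^{1,1}$ submanifold, let $v\in V$, and let $n\in W^{1,2}$ be a normal field. Then*

$$(\partial v,\partial n)=\int\langle H,\partial_vn\rangle+\int\Big\langle(\operatorname{div}v)H-2\sum_i\mathrm{II}(e_i,\nabla_{e_i}v),\,n\Big\rangle .\tag{2.3}$$

*Also, $\int\partial_vg=-\int g\operatorname{div}v$ for every scalar $g\in W^{1,2}$.*

*Proof.* Assume first that everything is smooth. The second claim is the divergence theorem. We differentiate $\partial_\xi v=\nabla_\xi v+\mathrm{II}(\xi,v)$ and use the Weingarten and Codazzi equations to get

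$$\Delta v=(\nabla^*\nabla+B)v-2\sum_i\mathrm{II}(e_i,\nabla_{e_i}v)-\Pi^\perp\partial_vH .\tag{2.4}$$

Pairing with $n$ and integrating the last term by parts gives Eq. 2.3.

In general, apply both identities on the smoothings to the tangential and normal parts of fixed smooth maps. The integrands are polynomials of degree at most two in the second derivatives of the embedding, with uniformly convergent coefficients. Hence the identities pass to the limit. They extend by density, since multiplication by $\Pi$ is bounded on $W^{1,2}$ and all the terms are continuous on $W^{1,2}\times W^{1,2}$. $\square$

## 3. Diffusion Maps

Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing and right-continuous, with $\eta(r)\le Ce^{-cr}$ and $\int_{\mathbb R^d}\eta(|z|)dz=1$. Gaussian, exponential and indicator kernels are all allowed. Set

$$k(x,y)\triangleq h^{-d}\eta(|x-y|/h),\qquad q(x)\triangleq\int k(x,y)dy,\qquad Pu(x)\triangleq\frac1{q(x)}\int k(x,y)u(y)dy .$$

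We have $c\le q\le C$. The time step of the diffusion operator $P$ is

$$\varepsilon\triangleq\sigma h^2/2,\qquad \sigma\triangleq\int_{\mathbb R^d}z_1^2\,\eta(|z|)dz .$$

We also use the profile $\psi(r)\triangleq\sigma^{-1}\int_r^\infty s\eta(s)ds$. Integration by parts shows that $\int_{\mathbb R^d}\psi(|z|)dz=1$.

**Lemma 3.1.** *Let $Z\triangleq\Pi_x(y-x)/h$. There are functions $0\le\rho_h\le C$, which tend to zero almost everywhere as $h\to0$, such that*

$$\Big|h^{-d}\int\zeta(|x-y|/h)\,Z^{\otimes i}\,dy-\int_{T_x(\mathcal M)}\zeta(|z|)\,z^{\otimes i}\,dz\Big|\le\rho_h(x)$$

*for $\zeta\in\{\eta,\psi\}$ and $i=0,1,2$. On a closed $C^{1,1}$ submanifold we can take $\rho_h=Ch^2$.*

*Proof.* Write $\zeta(r)=\int\mathbf 1_{r<s}\,d\mu(s)$, where the positive measure $\mu$ has finite moments of all orders. We first consider the profile $\mathbf 1_{r<s}$. For it, both terms are bounded by $Cs^{d+i}$.

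Almost every $x$ equals $F(a)$, where $F$ is a chart and $a$ is an interior point of differentiability and a Lebesgue point of the Jacobian. At such a point, the substitution $y=F(a+hz)$ and the area formula show that the difference tends to zero.

In the $C^{1,1}$ case with $sh\le r_0$, the set $\mathcal M_{sh}(x)$ is a graph over a set that lies between the balls of radii $sh(1-Cs^2h^2)$ and $sh$. By Eq. 2.2, the difference is at most $Ch^2s^{d+i+2}$. For $sh>r_0$, this follows from the bound $Cs^{d+i}$. Integration with respect to $\mu$ completes the proof. $\square$

In particular, $|q-1|\le\rho_h$.

### 3.1. Extended diffusion operator

Following [19], let $\bar P$ apply $P$ to each ambient coordinate of a field. For scalar- or vector-valued $u\in L^2$, define

$$\gamma_h[u](x)\triangleq\frac1{\sigma h^2}\int k(x,y)|u(y)-u(x)|^2dy,\qquad E_h(u)\triangleq\int\gamma_h[u](x)\,dx .$$

Thus $E_h$ is the quadratic form of $q(I-\bar P)/\varepsilon$. If $\mu$ is the measure that represents $\eta$ as above, then

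$$E_h(u)=\frac1{\sigma h^{d+2}}\int I_{sh}(u)\,d\mu(s),\qquad I_r(u)\triangleq\iint_{|x-y|<r}|u(x)-u(y)|^2 .\tag{3.1}$$

It suffices to prove the results of this section for scalar functions. The first one bounds the derivative of a local average and the averaging error *together*, with leading constant one.

**Lemma 3.2.** *Let $\psi_h(x,y)\triangleq h^{-d}\psi(|x-y|/h)$, $\theta\triangleq\int\psi_h\,dy$ and $\Lambda u\triangleq\theta^{-1}\int\psi_h\,u(y)\,dy$. For every $u\in L^2$, the function $w=\Lambda u$ is Lipschitz, and almost everywhere*

$$|\partial w|^2+ch^{-2}|u-w|^2\le(1+C\rho_h)\,\gamma_h[u].$$

*Proof.* The profile $\psi$ is Lipschitz and $\theta\ge c$, so $w$ is Lipschitz. Fix $x$ and set

$$d\pi\triangleq\sigma^{-1}k(x,y)\,dy,\qquad \delta(y)\triangleq\frac{u(y)-u(x)}h,\qquad g\triangleq\frac{\sigma\psi_h}{k},\qquad a\triangleq\int Z\delta\,d\pi .$$

We take $g=0$ where $k=0$; there $\psi_h=0$ as well. Then

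$$\int\delta^2d\pi=\gamma_h[u](x),\qquad \int g\delta\,d\pi=\theta\,\frac{w-u}{h}.$$

Monotonicity gives $\sigma^2\psi(r)^2/\eta(r)\le\big(\int_r^\infty s\sqrt{\eta(s)}\,ds\big)^2$, hence $\int g^2d\pi\le C_0$ for a constant $C_0$. By Lemma 3.1,

$$\int ZZ^Td\pi=\Pi_x+O(\rho_h),\qquad \int gZ\,d\pi=O(\rho_h).$$

Therefore, the Gram matrix in $L^2(\pi)$ of the $d$ coordinates of $Z$ and of $g/\sqrt{C_0}$ has norm at most $1+C\rho_h$. Bessel's inequality for this family gives

$$|a|^2+\frac{\theta^2}{C_0h^2}|u-w|^2\le(1+C\rho_h)\,\gamma_h[u].\tag{3.2}$$

The gradient of $\psi_h$ in $x$ is $kZ/(\sigma h)$. Thus $\partial\theta=O(\rho_h/h)$ and $\theta\,\partial w=a+(u-w)\partial\theta$. Since $\theta=1+O(\rho_h)$, Eq. 3.2 yields $|\partial w-a|\le C\rho_h\gamma_h[u]^{1/2}$. Substituting this in Eq. 3.2 proves the lemma. $\square$

**Lemma 3.3.** *If $u\in W^{1,2}$, then $E_h(u)\to\|\partial u\|^2$. If $E_h(u_h)+\|u_h\|^2$ is bounded along a sequence $h\to0$, then along a subsequence $u_h\to u$ in $L^2$, where $u\in W^{1,2}$ and $\|\partial u\|^2\le\liminf E_h(u_h)$.*

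*Proof.* For small $r$, integration along segments in the charts gives $I_r(u)\le Cr^{d+2}\|u\|_{1,2}^2$. For the remaining $r$ this bound is trivial. Thus $E_h(u)\le C\|u\|_{1,2}^2$, and it suffices to prove the first claim for Lipschitz $u$. For such $u$, almost everywhere differentiability and Lemma 3.1 give $\gamma_h[u]\to|\partial u|^2$ almost everywhere and boundedly.

For the second claim, Lemma 3.2 shows that $w_h=\Lambda u_h$ is bounded in $W^{1,2}$ and that $\|u_h-w_h\|\le Ch$. A subsequence converges to some $u$, strongly in $L^2$ and weakly in $W^{1,2}$. Then $(1+C\rho_h)^{-1/2}\partial w_h$ converges weakly to $\partial u$, and its squared norm is at most $E_h(u_h)$. $\square$

**Theorem 3.4.** *Let $\mathcal M$ be a closed $C^{1,1}$ submanifold. For all $u\in L^2$ and $w\in W^{1,2}$,*

$$\|\partial\Lambda u\|^2+ch^{-2}\|u-\Lambda u\|^2\le(1+Ch^2)E_h(u),\tag{3.3}$$

$$E_h(u)\le(1+Ch^2)\|\partial w\|^2+Ch^{-2}\|u-w\|^2 .\tag{3.4}$$

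*Proof.* Eq. 3.3 follows from Lemmas 3.1 and 3.2. By Eq. 3.1, Eq. 3.4 follows if we show that for all $r>0$,

$$I_r(u)\le(1+Cr^2)\int_{z\in\mathbb R^d,\ |z|<r}\big(z_1^2\|\partial w\|^2+12\|u-w\|^2\big)dz .\tag{3.5}$$

For $r>r_0$, this is a consequence of the Poincaré inequality. For $r\le r_0$, it suffices to prove it on the smoothings with a uniform constant. Indeed, their metrics and embeddings converge uniformly, and Fatou's lemma applies to the left-hand side.

So assume that $\mathcal M$ is smooth. By Liouville's theorem, the geodesic flow induces a unitary group $U_t=e^{itA}$ on $L^2$ of the unit tangent bundle $S\mathcal M$, with the measure $dx\,d\xi$. We regard $u$ and $w$ as functions on $S\mathcal M$. Then $|Aw(x,\xi)|=|\partial_\xi w(x)|$.

The inequality $\sin^{-2}s\ge s^{-2}+\frac13$ follows from the Laurent series for $0<|s|<\pi$, and it is trivial for $|s|\geq\pi$. Hence $|e^{is}-1|^2(s^{-2}+\frac1{12})\le1$. By the Cauchy–Schwarz inequality,

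$$|e^{is}-1|^2|\alpha+\beta|^2\le s^2|\alpha|^2+12|\beta|^2,\qquad s\in\mathbb R,\ \alpha,\beta\in\mathbb C .$$

The spectral theorem, applied to $u=w+(u-w)$, now gives

$$\|U_tu-u\|^2_{S\mathcal M}\le t^2\|Aw\|^2_{S\mathcal M}+12\|u-w\|^2_{S\mathcal M}.$$

By Eq. 2.2, every $y\in\mathcal M_r(x)$ is joined to $x$ by a minimizing geodesic of length $t<r'\triangleq r(1+Cr^2)$. By Bishop's inequality, the polar volume density along it is at most $(1+Ct^2)t^{d-1}$. Therefore,

$$I_r(u)\le(1+Cr^2)\int_0^{r'}\|U_tu-u\|^2_{S\mathcal M}\,t^{d-1}dt .$$

The last two inequalities give Eq. 3.5. $\square$

**Corollary 3.5.** *On a closed $C^{1,1}$ submanifold, the operator $\Delta_h\triangleq(I-\bar P)/\varepsilon$ satisfies*

$$\|(I+\Delta_h)^{-1}-(I+\Delta)^{-1}\|\le Ch^2 .$$

*Proof.* The minimum over $w$ of $\|\partial w\|^2+\tau^{-1}\|u-w\|^2$ is $(u,Y_\tau u)$, where $Y_\tau\triangleq\Delta(I+\tau\Delta)^{-1}$. Hence Theorem 3.4 gives

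$$(1+Ch^2)^{-1}Y_{Ch^2}\le q\Delta_h\le(1+Ch^2)Y_{ch^2}.$$

Inversion reverses operator inequalities, and $0\le(I+Y_\tau)^{-1}-(I+\Delta)^{-1}\le\tau I$. This proves the claim for $(I+q\Delta_h)^{-1}$. Finally, $(I+\Delta_h)^{-1}=(q+q\Delta_h)^{-1}q$ and $q=1+O(h^2)$. $\square$

## 4. Linear-projection diffusion

In this section, we apply these estimates to tangent fields.

**Definition 4.1** (LPD operator [19])**.** *The LPD operator is $G\triangleq\Pi\bar P$, acting on $\mathcal T$. In the local coordinates of the tangent spaces, its kernel is $q(x)^{-1}k(x,y)O_x^TO_y$.*

We set $L_h\triangleq(I-G)/\varepsilon$ and $R_h\triangleq(I+L_h)^{-1}$. The symmetric conjugates of $G$ and $R_h$ are $\hat G\triangleq q^{1/2}Gq^{-1/2}$ and $\hat R_h\triangleq q^{1/2}R_hq^{-1/2}$.

**Proposition 4.1.** *For $v\in\mathcal T$ we have $(qL_hv,v)=E_h(v)$. The operator $\hat G$ is compact and self-adjoint, and its spectrum lies in $[-1+c,1]$.*

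*Proof.* The kernel of $\hat G$ is bounded and symmetric. Since $v$ is tangent,

$$(q(I\pm G)v,v)=\tfrac12\iint k(x,y)|v(x)\pm v(y)|^2 .$$

It remains to bound the expression with the plus sign from below by $c\|v\|^2$. Choose $s>0$ with $\eta(2s)>0$, and let $A_z\triangleq\mathcal M_{sh}(z)$. Then

$$k(x,y)\ge ch^{-2d}\int\mathbf 1_{A_z}(x)\mathbf 1_{A_z}(y)\,dz,\qquad \iint_{A_z\times A_z}|v(x)+v(y)|^2\ge2|A_z|\int_{A_z}|v|^2 .$$

Integration over $z$ gives the required bound. $\square$

Let $\lambda_1^h\le\lambda_2^h\le\dots$ be the min-max values of $E_h(v)/(qv,v)$ on $\mathcal T$. Those below $1/\varepsilon$ are the lowest eigenvalues of $L_h$.

### 4.1. Infinitesimal generator

The form $\|\partial v\|^2$ on $V$ is closed. Let $L$ be its self-adjoint operator in the $L^2$ closure $\overline V$, let $Q$ be the orthogonal projection on $\overline V$, and let $R\triangleq(I+L)^{-1}Q$. By the Rellich theorem, $R$ is compact. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $L$, with $\lambda_j=\infty$ for $j>\dim V$.

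**Theorem 4.2.** *Let $\mathcal M$ be a compact Lipschitz submanifold, possibly with boundary.*

1. *As $h\to0$, we have $\lambda_j^h\to\lambda_j$ for every $j$. In the operator norm of $\mathcal T$,*
$$R_h\to R,\qquad G^{\lfloor t/\varepsilon\rfloor}\to e^{-tL}Q\quad(t>0).$$
2. *The generator $L$ is densely defined in $\mathcal T$ if and only if $\phi\Pi\in W^{1,2}$ for some bounded function $\phi$ that is positive almost everywhere.*
3. *In that case, set $\mathrm{II}(\xi,\zeta)\triangleq\phi^{-1}\Pi^\perp\partial_\xi(\phi\Pi)\zeta$. The form of $L$ is $\int\big(|\nabla v|^2+\sum_i|\mathrm{II}(e_i,v)|^2\big)$, and $Lv=\Pi\Delta v$ for every tangent field $v$ in the domain of $\Delta$.*

*Proof.* Let $f_h\to f$ weakly in $\mathcal T$ along a sequence $h\to0$. The field $v_h\triangleq R_hf_h$ minimizes

$$\mathcal J_h(v)\triangleq E_h(v)+(qv,v)-2(qf_h,v)$$

over $\mathcal T$. Since $\mathcal J_h(v_h)\le0$, Lemma 3.3 applies. Thus every subsequence has a further subsequence that converges in $L^2$ to some $v\in W^{1,2}$. The space $\mathcal T$ is closed, so $v\in V$.

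Let $\mathcal J(v)\triangleq\|v\|_{1,2}^2-2(f,v)$. Since $q\to1$ almost everywhere and boundedly, Lemma 3.3 gives

$$\mathcal J(v)\le\liminf\mathcal J_h(v_h)\le\lim\mathcal J_h(\varphi)=\mathcal J(\varphi),\qquad\varphi\in V .$$

Hence $v=Rf$. Since $R$ is compact, $(R_h-R)f_h\to0$. Every bounded sequence has a weakly convergent subsequence, so $\|R_h-R\|\to0$. The compactness of $R$ and the strong convergence $q^{\pm1/2}\to I$ also give $\|\hat R_h-R\|\to0$. The min-max principle then gives $\lambda_j^h\to\lambda_j$.

Let $N\triangleq\lfloor t/\varepsilon\rfloor$ and $\Phi_t(r)\triangleq e^{-t(1/r-1)}$, with $\Phi_t(0)=0$. For $s\in[-1+c,1]$ we have $|s^N-e^{-N(1-s)}|\le C/N$. Since $|N\varepsilon-t|\le\varepsilon$, Proposition 4.1 gives

$$\|\hat G^N-\Phi_t(\hat R_h)\|\le C\varepsilon/t .\tag{4.1}$$

The function $\Phi_t$ is continuous on $[0,1]$, so $\hat G^N\to\Phi_t(R)=e^{-tL}Q$. This limit is compact, so it is also the limit of $G^N$. This proves the first part.

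Assume that $\phi\Pi\in W^{1,2}$. Then $\phi\Pi g\in V$ for every Lipschitz map $g:\mathcal M\to\mathbb R^m$. A field $f\in\mathcal T$ that is orthogonal to all of these satisfies $\phi f=0$. Hence $\overline V=\mathcal T$.

Conversely, assume that $\overline V=\mathcal T$, and take a sequence in $V$ that is dense in $\mathcal T$. Each column of $\Pi$ is an almost everywhere limit of members of this sequence, so its values span $T_x(\mathcal M)$ almost everywhere. Replacing each member $u$ by $u/\max(1,|u|)$, we get bounded fields $u_j\in V$ with the same property. Choose $c_j>0$ such that

$$S\triangleq\sum_jc_ju_ju_j^T$$

converges in the algebra $W^{1,2}\cap L^\infty$. The matrix $S(x)$ is positive definite on $T_x(\mathcal M)$ and vanishes on its orthogonal complement. Let $s_i$ be the $i$-th elementary symmetric function of its eigenvalues, which is a polynomial in its entries. The Cayley–Hamilton theorem on $T_x(\mathcal M)$ gives

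$$s_d\,\Pi=\sum_{i=1}^d(-1)^{i-1}s_{d-i}S^i\in W^{1,2}.$$

Thus $\phi=s_d$ proves the second part.

Finally, $\phi=\operatorname{tr}(\phi\Pi)/d\in W^{1,2}$. For $v\in V$, we differentiate $(\phi\Pi)v=\phi v$ and apply $\Pi^\perp$ to get $\Pi^\perp\partial_\xi v=\mathrm{II}(\xi,v)$. This gives the stated form. If $v$ is also in the domain of $\Delta$, then $(\partial v,\partial\varphi)=(\Pi\Delta v,\varphi)$ for all $\varphi\in V$, so $Lv=\Pi\Delta v$. $\square$

The projection in $Lv=\Pi\Delta v$ is absent from [19, Theorem 4.2], but it cannot be omitted. On the unit circle with unit tangent $T$, the field $v=aT$ satisfies

$$Lv=(a-a'')T,\qquad \Delta v=(a-a'')T-2a'T' .$$

The normal term is lost in [19, Eq. 4.7], where the second moments of the kernel are taken to be $O(\varepsilon^2)$ although they are of order $\varepsilon$. Corollary 4.3 of [19] uses only the tangential part and is unaffected. We show next that this normal term determines the convergence rate.

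### 4.2. Convergence rate

In this section, $\mathcal M$ is a closed $C^{1,1}$ submanifold, so Theorem 4.2 applies with $\phi=1$. Let $v_1,v_2,\dots$ be an orthonormal basis of eigenfields of $L$ that corresponds to $\lambda_1,\lambda_2,\dots$. Define

$$\operatorname{osc}_h(x)^2\triangleq h^{-d}\int_{\mathcal M_h(x)}|H(y)-H(x)|^2dy,\qquad \omega(h)\triangleq\|\operatorname{osc}_h\| .$$

We measure the normal part of $\Delta v$, for $v\in V$, by

$$\mathcal D_h(v)\triangleq\sup\{(\partial v,\partial n):n\in W^{1,2}\text{ normal},\ [n]_h\le1\},\qquad [n]_h^2\triangleq\|\partial n\|^2+h^{-2}\|n\|^2 .$$

Proposition 4.3 relates the resolvent error to $\mathcal D_h$. Lemmas 4.4 and 4.5 then relate $\mathcal D_h$ to the mean curvature.

**Proposition 4.3.** *We have $\|R_h-\hat R_h\|\le Ch^2$, and for every $f\in\mathcal T$,*

$$c\,\mathcal D_h(Rf)^2-Ch^2\|f\|^2\le(f,(\hat R_h-R)f)\le C\,\mathcal D_h(Rf)^2+Ch^2\|f\|^2 .$$

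*Proof.* Since $q=1+O(h^2)$, the operators $R_h$, $\hat R_h$ and $\tilde R_h\triangleq(I+qL_h)^{-1}$ differ by $O(h^2)$ in norm. So we may work with $\tilde R_h$. Let $v\triangleq Rf$. Then $\|v\|_{1,2}\le\|f\|$, and

$$(f,Rf)=2(f,v)-\|v\|^2-\|\partial v\|^2,\qquad (f,\tilde R_hf)=\max_{u\in\mathcal T}\big\{2(f,u)-\|u\|^2-E_h(u)\big\}.$$

For the lower bound, take $u=v$. Apply Eq. 3.4 with $w=v-n$, where $n$ is normal and $(\partial v,\partial n)\ge0$. We get

$$(f,(\tilde R_h-R)f)\ge\|\partial v\|^2-E_h(v)\ge2(\partial v,\partial n)-C[n]_h^2-Ch^2\|f\|^2 .$$

The supremum over $n$ gives the claim.

For the upper bound, let $u$ be the maximizer and let $w\triangleq\Lambda u$. Since $E_h(u)\le\|f\|^2$, Eq. 3.3 gives

$$E_h(u)\ge\|\partial w\|^2+ch^{-2}\|u-w\|^2-Ch^2\|f\|^2 .$$

Set $a\triangleq u-v$, $b\triangleq w-v$, $n\triangleq\Pi^\perp b$ and $g\triangleq a-\Pi b$. Then $u-w=g-n$, where $g$ is tangent and $n$ is normal. Also $\Pi b\in V$, so $(\partial v,\partial(\Pi b))=(f-v,\Pi b)$. Expanding the squares gives

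$$(f,(\tilde R_h-R)f)\le2(f-v,g)-2(\partial v,\partial n)-\Theta+Ch^2\|f\|^2,$$

where

$$\Theta\triangleq\|a\|^2+\|\partial b\|^2+ch^{-2}(\|g\|^2+\|n\|^2).$$

Since $\Pi$ is Lipschitz and $b=a-g+n$, we have $\|\partial n\|\le\|\partial b\|+C\|b\|\le C\sqrt\Theta$. Thus $[n]_h+h^{-1}\|g\|\le C\sqrt\Theta$, and

$$(f,(\tilde R_h-R)f)\le C\big(h\|f\|+\mathcal D_h(v)\big)\sqrt\Theta-\Theta+Ch^2\|f\|^2 .$$

Maximizing over $\Theta\ge0$ completes the proof. $\square$

**Lemma 4.4.** *The operator $R$ is bounded from $L^a$ to $L^b$ when $2\le a\le b\le\infty$ and $\frac1a-\frac1b<\frac2d$. The eigenfields are bounded. Moreover, there is an index $j_0$ such that every Lipschitz tangent field has the form $\sum_{j\le j_0}\alpha_jv_j$ with $\alpha_j\in W^{1,2}\cap L^\infty$.*

*Proof.* We have $|G^Nf|\le P^N|f|$ pointwise. The proof of Theorem 4.2, applied to scalar functions, gives $P^{\lfloor t/\varepsilon\rfloor}\to e^{-t\Delta}$. Hence $|e^{-tL}f|\le e^{-t\Delta}|f|$, so Eq. 2.1 holds for $e^{-tL}$. The first two claims follow from $R=\int_0^\infty e^{-t}e^{-tL}dt$ and $v_j=e^{\lambda_j}e^{-L}v_j$.

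Let $X$ be a Lipschitz tangent field. We show that it is an $L^\infty$ limit of finite linear combinations of eigenfields. For $s\ge1$, set $X_s\triangleq s(s+L)^{-1}X$ and $u\triangleq X-X_s$. Then

$$s(u,\varphi)+(\partial u,\partial\varphi)=(\partial X,\partial\varphi),\qquad\varphi\in V .$$

For $\ell>0$, take the tangent field $\varphi=(1-\ell/|u|)_+u$, and let $\nu(\ell)$ be the measure of $\{|u|>\ell\}$. The differential of the map $u\mapsto\varphi$ is symmetric with eigenvalues in $[0,1]$. Hence $\langle\partial u,\partial\varphi\rangle\ge|\partial\varphi|^2$, and also $\langle u,\varphi\rangle\ge|\varphi|^2$. Since $\partial X$ is bounded, we get $\|\varphi\|_{1,2}\le C\nu(\ell)^{1/2}$. The Sobolev inequality with an exponent $r>2$ gives

$$\nu(\ell')\le C(\ell'-\ell)^{-r}\nu(\ell)^{r/2},\qquad \ell'>\ell>0 .$$

By Stampacchia's lemma [15, Lemma II.B.1], a non-increasing function that satisfies this inequality vanishes at $\ell+C\nu(\ell)^{1/2-1/r}$ for every $\ell>0$. The constant does not depend on $s$. As $s\to\infty$, we have $u\to0$ in $L^2$, so $\nu(\ell)\to0$ for each $\ell$. Therefore $X_s\to X$ in $L^\infty$.

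Next, $X_s=Rf$ with $f=su+X_s\in L^\infty$. As $t\to0$, the fields $e^{-tL}f$ remain bounded and tend to $f$ in $L^2$, hence in every $L^a$ with $a<\infty$. Applying $R$ shows that $e^{-tL}X_s\to X_s$ in $L^\infty$. Finally, the eigenfield expansion of $e^{-tL}X_s$ converges in $L^\infty$, since $e^{-tL}$ is bounded from $L^2$ to $L^\infty$. This proves the approximation property.

We apply it to the columns $X_1,\dots,X_m$ of $\Pi$. They satisfy $\sum_i\langle\xi,X_i\rangle^2=|\xi|^2$ for tangent $\xi$. It follows that for some $j_0$, almost everywhere, $\sum_{j\le j_0}\langle\xi,v_j\rangle^2\ge c|\xi|^2$ for all tangent $\xi$. Hence the matrix

$$S\triangleq\Pi^\perp+\sum_{j\le j_0}v_jv_j^T$$

and its inverse belong to $W^{1,2}\cap L^\infty$. The required coefficients of $X$ are $\alpha_j=\langle v_j,S^{-1}X\rangle$. $\square$

**Lemma 4.5.** *For every $v\in V$,*

$$\mathcal D_h(v)\le C\|\operatorname{osc}_h\,v\|+Ch\|v\|_{1,2}.\tag{4.2}$$

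*Conversely,*

$$\omega(h)\le C\max_{j\le j_0}\mathcal D_h(v_j)+Ch .\tag{4.3}$$

*Proof.* Apply Lemma 3.2 to $H$, with the normalized indicator of $[0,1)$ in place of $\eta$. This gives a Lipschitz field $H_1$ with $|H_1|\le C$ and $|H-H_1|+h|\partial H_1|\le C\operatorname{osc}_h$. By both parts of Lemma 2.1,

$$(\partial v,\partial n)=\int\langle H-H_1,\partial_vn\rangle-\int\langle\partial_vH_1,n\rangle+O(\|v\|_{1,2}\|n\|).$$

This proves Eq. 4.2.

For Eq. 4.3, we construct normal test fields that detect the oscillation of $H$. Fix finitely many $C^{1,1}$ charts $F$ and smooth cutoffs $\chi$, compactly supported in their domains, such that the interiors of the sets $F(\{\chi=1\})$ cover $\mathcal M$. For each of them, set

$$g\triangleq\chi\,(H\circ F),\qquad K^2\triangleq\int_{\mathbb R^d}\frac{h^2|\xi|^2}{1+h^2|\xi|^2}|\hat g(\xi)|^2d\xi ,$$

where $\hat g$ is the unitary Fourier transform. By Plancherel's theorem, $\|g(\cdot+z)-g\|\le CK$ for $|z|\le Ch$. Hence $K\ge c\,\omega(h)$ in one of the charts, which we now fix. We may assume that $K\ge h$, since otherwise Eq. 4.3 is immediate.

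Let $\Delta_0\ge0$ be the Laplacian of $\mathbb R^d$, and let $\Psi_i\triangleq h^2\partial_i(I+h^2\Delta_0)^{-1}g$. Then

$$K^2=-\sum_i\int\langle g,\partial_i\Psi_i\rangle,\qquad\|\Psi_i\|\le hK,\qquad\|\partial\Psi_i\|\le K,\qquad\|\Psi_i\|_\infty\le Ch .\tag{4.4}$$

The first three relations follow from Plancherel's theorem. The last follows from $(I+h^2\Delta_0)^{-1}=\int_0^\infty e^{-s}e^{-sh^2\Delta_0}ds$ and $\|\partial e^{-t\Delta_0}g\|_\infty\le Ct^{-1/2}\|g\|_\infty$.

Let $w_i\triangleq(\chi\Psi_i)\circ F^{-1}$, extended by zero. Let $X_i$ be a Lipschitz tangent field that equals $J^{-1}\partial_iF$ on $F(\operatorname{supp}\chi)$, where $J$ is the Jacobian of $F$. Moving $\chi$ inside the derivative in Eq. 4.4 gives

$$K^2=-\sum_i\int_{\mathcal M}\langle H,\partial_{X_i}w_i\rangle+O(hK).$$

By Lemma 4.4, $X_i=\sum_{j\le j_0}\alpha_{ij}v_j$, with coefficients that do not depend on $h$. Define

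$$n_j\triangleq-\Pi^\perp\sum_i\alpha_{ij}w_i .$$

By Eq. 4.4, $\|n_j\|\le ChK$ and $\|\partial n_j\|\le CK+Ch\sum_i\|\partial\alpha_{ij}\|\le CK$. Hence $[n_j]_h\le CK$. Since $\Pi^\perp H=H$ and $v_j$ is bounded,

$$\langle H,\partial_{v_j}n_j\rangle=-\sum_i\alpha_{ij}\langle H,\partial_{v_j}w_i\rangle+O\Big(\sum_i(1+|\partial\alpha_{ij}|)|w_i|\Big).$$

The integral of the last term is $O(hK)$. Summing over $j$ and using Eq. 2.3, we get

$$K^2=\sum_{j\le j_0}(\partial v_j,\partial n_j)+O(hK)\le CK\Big(\max_{j\le j_0}\mathcal D_h(v_j)+h\Big).$$

This proves Eq. 4.3. $\square$

**Theorem 4.6.** *Let $\mathcal M$ be a closed $C^{1,1}$ submanifold. Let $p\ge2$ satisfy $p>d/2$, and let $p'$ be its conjugate exponent. The following hold for all sufficiently small $h$.*

1. *The resolvent error has the exact order*
$$c\,(\omega(h)^2+h^2)\le\|R_h-R\|_{L^p\to L^{p'}}\le C\,(\omega(h)^2+h^2).$$
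*For $d\le3$, this includes the $L^2$ operator norm.*
2. *For each fixed $j$,*
$$-C_jh^2\le\lambda_j-\lambda_j^h\le C_j\,(\omega(h)^2+h^2).$$
*Moreover, for an index $j_0$ that depends only on $\mathcal M$,*
$$\max_{j\le j_0}\,(\lambda_j-\lambda_j^h)\ge c\,\omega(h)^2-Ch^2 .$$
3. *In every dimension and for each fixed $t>0$, the $L^2$ operator norms satisfy*
$$\|R_h-R\|+\|G^{\lfloor t/\varepsilon\rfloor}-e^{-tL}\|\le C_t\,(\|\operatorname{osc}_h\|_{L^p}^2+h^2).$$

*Proof.* By Lemma 4.4, $\|Rf\|_\infty\le C\|f\|_{L^p}$. Thus Proposition 4.3 and Eq. 4.2 give

$$-Ch^2\|f\|^2\le(f,(\hat R_h-R)f)\le C(\omega(h)^2+h^2)\|f\|_{L^p}^2 .\tag{4.5}$$

Since $Rv_j=(1+\lambda_j)^{-1}v_j$, Proposition 4.3 and Eq. 4.3 give

$$\sum_{j\le j_0}(v_j,(\hat R_h-R)v_j)\ge c\,\omega(h)^2-Ch^2 .\tag{4.6}$$

Recall that $\|R_h-\hat R_h\|\le Ch^2$. Polarization of Eq. 4.5 gives the upper bound in the first part, and Eq. 4.6 gives the lower bound $c\,\omega(h)^2-Ch^2$.

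To remove the negative term, we note that $R$ and $R_h-\frac\varepsilon{1+\varepsilon}I$ are compact. Multiply $v_1$ by $\pm1$-valued functions to obtain fields $f_i$ that tend weakly to zero. Then $(f_i,(R_h-R)f_i)\to\frac\varepsilon{1+\varepsilon}$, so the norm is also at least $ch^2$. A convex combination of the two lower bounds proves the first part.

For the second part, let $\mu_j\triangleq(1+\lambda_j)^{-1}$ and $\mu_j^h\triangleq(1+\lambda_j^h)^{-1}$. These are the max-min values of $R$ and $\hat R_h$. Since $\lambda_j^h\to\lambda_j$, it suffices to estimate $\mu_j^h-\mu_j$. By Eq. 4.5, the operator $D\triangleq\hat R_h-R+Ch^2I$ is non-negative. Hence $\mu_j^h\ge\mu_j-Ch^2$.

Choose $l\ge j$ with $\mu_l>\mu_{l+1}$, and let $\Xi$ be the orthogonal projection on the span of $v_1,\dots,v_l$. Since $D\ge0$, we have $D\le2\,\Xi D\Xi+2(I-\Xi)D(I-\Xi)$. Therefore,

$$\hat R_h\le R+2\|\Xi D\Xi\|\,\Xi+2\|D\|(I-\Xi).$$

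The right-hand side is diagonal in the basis of eigenfields. By Theorem 4.2, $2\|D\|<\mu_l-\mu_{l+1}$ for small $h$. Hence, by Eq. 4.5 and the boundedness of the eigenfields,

$$\mu_j^h\le\mu_j+2\|\Xi D\Xi\|\le\mu_j+C_j(\omega(h)^2+h^2).$$

Ky Fan's inequality gives $\sum_{j\le j_0}\mu_j^h\ge\sum_{j\le j_0}(v_j,\hat R_hv_j)$. Together with Eq. 4.6, this completes the second part.

For the third part, let $\frac1b=\frac12-\frac1p$. Hölder's inequality and Lemma 4.4 give

$$\|\operatorname{osc}_h\,Rf\|\le\|\operatorname{osc}_h\|_{L^p}\|Rf\|_{L^b}\le C\|\operatorname{osc}_h\|_{L^p}\|f\| .$$

The resolvent bound follows from Proposition 4.3 and Eq. 4.2. The function $\Phi_t$ extends from $[0,1]$ to a smooth compactly supported function. Fourier inversion and the inequality $\|e^{is\hat R_h}-e^{isR}\|\le|s|\,\|\hat R_h-R\|$ give

$$\|\Phi_t(\hat R_h)-\Phi_t(R)\|\le C_t\|\hat R_h-R\| .$$

Eq. 4.1 and $q=1+O(h^2)$ complete the proof. $\square$

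Intuitively, the potential $B$ is the square of the rate at which the tangent spaces turn. The kernel averages this rate over distances of order $h$ before squaring it. A square of an average falls short of the average of the squares by a variance, and $\omega(h)^2$ is the size of this variance. The error does not appear in the resolvent of $\bar P$, which converges at second order by Corollary 3.5.

**Corollary 4.7.** *Let $0<\beta\le1$. On a closed $C^{1,1}$ submanifold, $\lambda_j^h-\lambda_j=O(h^{2\beta})$ for every $j$ if and only if $\omega(h)=O(h^\beta)$. For $\beta=1$, this holds if and only if $H\in W^{1,2}$.*

*Proof.* The first claim follows from the second part of Theorem 4.6. For the indicator kernel, $E_h(H)$ is a constant multiple of $h^{-2}\omega(h)^2$. So the second claim follows from Lemma 3.3. $\square$

### 4.3. Linear-projection diffusion demonstration

We demonstrate the results on three types of synthetic manifolds.

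*Polytopes.* Let $\mathcal M$ be the boundary of a convex polytope in $\mathbb R^3$. The criterion of Theorem 4.2 holds when $\phi$ is the distance from the edges. The trace of a field $v\in V$ on an edge lies in the planes of both adjacent faces, so it is parallel to the edge. Thus $L$ is the flat vector Laplacian on each face. The component along an edge is transmitted across it, while the perpendicular component satisfies a Dirichlet condition, however slight the fold is.

*A capsule.* Let $\mathcal M$ be a circular cylinder closed by two hemispheres. It is $C^{1,1}$, and $H$ is Lipschitz except for jumps along two circles. Hence $\omega(h)^2\asymp h$. The LPD resolvent error is exactly of order $h$, while that of $\bar P$ is $O(h^2)$.

*Flat tori.* Let $\Gamma\subseteq\mathbb R^2$ be the curve of length $2\pi$ whose tangent angle at arc length $s$ is

$$\vartheta(s)\triangleq s+\delta\sum_{i\ge1}a_i2^{-i}\sin(2^is),\qquad0\le a_i\le1 .$$

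It is closed because $\vartheta(s+\pi)=\vartheta(s)+\pi$. For small $\delta>0$, it is $C^1$-close to a circle, hence embedded. Let $\mathcal M\triangleq\Gamma^d\subseteq\mathbb R^{2d}$. All these manifolds are intrinsically the same flat torus.

If $\sum_ia_i<\infty$, then $\mathcal M$ is $C^2$. In each factor, $H$ equals $\vartheta'$ times a Lipschitz unit normal. Parseval's identity gives

$$\omega(h)^2+h^2\asymp h^2+\sum_ia_i^2\min(1,4^ih^2).$$

The choice $a_i=2^{-\beta i}$ gives the exact rate $h^{2\beta}$ for any $\beta\in(0,1)$. In general, the error at $h=2^{-i}$ is at least $ca_i^2$ for large $i$. By choosing a sparse sequence, we can therefore violate any prescribed rate that tends to zero. Hence no convergence rate holds for all $C^2$ manifolds.

If $a_i=1$ for all $i$, then $\mathcal M$ is $C^{1,\alpha}$ for every $\alpha<1$, and $\vartheta$ has no finite derivative at any point [13]. Let $v\in V$. On almost every coordinate copy of $\Gamma$, the corresponding $\mathbb R^2$ component of $v$ is absolutely continuous and tangent to $\Gamma$. If it were nonzero at some point, then $\vartheta$ would be absolutely continuous near that point, which is impossible. Hence $V=\{0\}$, and Theorem 4.2 gives

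$$\lambda_1^h\to\infty,\qquad\|G^{\lfloor t/\varepsilon\rfloor}\|\to0\quad(t>0).$$

Thus $C^{1,1}$ is the weakest condition in the Hölder scale that guarantees a densely defined generator.

## 5. Conclusion

This paper strengthens the generator theorem of [19], and its smooth versions in [1, 16], in two ways:

1. The LPD converges in operator norm on every compact Lipschitz submanifold. Its generator is densely defined exactly when the tangent projection, multiplied by some positive function, belongs to $W^{1,2}$.
2. On every closed $C^{1,1}$ submanifold, the error has the exact order $\omega(h)^2+h^2$. Second-order convergence of the spectrum is equivalent to $H\in W^{1,2}$.

Natural further questions concern the exact rates on polytopes and the interaction of the term $\omega(h)^2$ with random sampling and estimated tangent spaces.
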